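# Linear Programming with Inexact Data and Finitely Many Column Types is Polynomial or coNP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the complexity of deciding whether every problem $\min\{c^Tx;\ Ax=b,\ x\ge0\}$ with data in given intervals has an optimal solution, when the nonzero parts of the columns come from a fixed finite set of rational interval vectors. If the set satisfies one of six explicit conditions, three linear programs decide the question. For every other set the question is strongly coNP-complete.

**Keywords**

Linear programming, interval data, complexity dichotomy, coNP-completeness

## 1 Introduction

Let $A^I=[\underline A,\overline A]$ be an $m\times n$ interval matrix, and let $b^I=[\underline b,\overline b]$ and $c^I=[\underline c,\overline c]$ be interval vectors. We study the question whether the linear programming (LP) problem

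$$\min\{c^Tx;\ Ax=b,\ x\ge0\} \tag{1.1}$$

has an optimal solution for every choice of

$$A\in A^I,\quad b\in b^I,\quad c\in c^I. \tag{1.2}$$

Rohn [10] reduced this question to one LP problem and $2^m$ linear systems, and later proved it NP-hard [11]. Garajová, Hladík and Rada [3] showed that it stays coNP-hard when the matrix is exact. On the other hand, it is polynomial for interval transportation problems (Garajová and Rada [4]). These results leave open which kinds of coefficients make it hard.

We settle this for every restriction given by a finite list of permitted columns. The list is arbitrary: its entries may be exact or inexact, and may contain zero. Our main result gives six conditions on the list, each of which makes the question polynomial, and proves strong coNP-completeness whenever all six fail. In particular, the question is strongly coNP-complete in each of these two cases:

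- $A$ is the exact incidence matrix of a graph, and only $b$ is inexact.
- $b$ and $c$ are exact, and each column has just two nonzero entries, both equal to $[1-\varepsilon,1+\varepsilon]$. Here $\varepsilon\in(0,1)$ is any fixed rational number.

Classifications of this kind go back to Schaefer [12]. By duality, our question is related to valued constraint satisfaction with piecewise linear homogeneous functions, studied by Bodirsky, Mamino and Viola [2]. The closest dichotomies known to us assume a finite domain [13], the presence of addition [7], or invariance under all increasing bijections [1], and do not cover our problem. We borrow from this area the method of defining relations by gadgets and by passing to minimizers. The dual criterion in part 1) of the proof is Rohn's [11], the threshold argument in part 2) is familiar from closure problems (cf. Picard [9]), and (2.3) is an error bound of Hoffman's type [5].

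Section 2 contains the theorem and its proof. Special cases are discussed in section 3.

## 2 Main result

We write $e=(1,\dots,1)^T$, $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

A *type* is a rational interval vector $\gamma=[l,u]$ of length $k\ge1$ with no entry $[0,0]$. For a set $\Gamma$ of types, a *$\Gamma$-matrix* is an interval matrix each of whose columns, after deletion of the entries $[0,0]$, is a permutation of a type in $\Gamma$. With a type we associate the convex function

$$\varphi_\gamma(y)=\max_{a\in\gamma}a^Ty=\sum_{i=1}^k\psi_i(y_i),\qquad \psi_i(s)=\max(l_is,u_is)=u_is^+-l_is^-. \tag{2.1}$$

A vector $y$ *satisfies* $\gamma$ if $\varphi_\gamma(y)\ge0$, and *violates* it otherwise.

Entry $i$ is *positive* if $l_i>0$ and *negative* if $u_i<0$. A type is

- *exact* if $l=u$;
- *void* if it has no positive and no negative entry;
- *balanced* if $e^Tl\le0\le e^Tu$;
- *upper-tight* if $e^Tu=0$, and *lower-tight* if $e^Tl=0$.

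We also need two sign properties of a type:

- (S+) If entry $i$ is negative, then $l_j\ge0$ for all $j\ne i$.
- (S−) If entry $i$ is positive, then $u_j\le0$ for all $j\ne i$.

We call $\Gamma$ *easy* if, after its void types are discarded, at least one of the following conditions holds.

**(A)** Every type has both (S+) and (S−).

**(B)** For one of the sets $\Gamma$, $-\Gamma$ there is a rational $\rho>0$ such that every type of length at least 2 is, up to order,
$$([\lambda,\mu],[-\lambda,0])\quad\text{or}\quad([\lambda,\mu],[-\lambda,\rho\lambda]),$$
where $0<\lambda\le\mu$ may depend on the type.

**(C)** All types are balanced, and at least one of the following is true.

- **(C1)** All upper-tight types are exact, or all lower-tight types are exact.
- **(C2)** All upper-tight types have (S+), and all lower-tight types have (S−).
- **(C3)** There are numbers $s\ne t$ such that every type is satisfied by all vectors with one coordinate $t$ and the other coordinates $s$.
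- **(C4)** All exact types have length 2, and there are numbers $s<t$ such that every inexact type is satisfied by all vectors with coordinates in $\{s,t\}$.

**Theorem 1** *Fix a finite set $\Gamma$ of types and consider the following problem.*

**Instance.** *A $\Gamma$-matrix $A^I$ and rational interval vectors $b^I$, $c^I$.*

**Question.** *Does (1.1) have an optimal solution for all data (1.2)?*

*(i) If $\Gamma$ is easy, the problem can be solved in polynomial time, by means of at most three linear programs.*

*(ii) If $\Gamma$ is not easy, the problem is strongly coNP-complete, even for $m\le n$ and $c^I=[e,e]$. Under the Exponential Time Hypothesis it then cannot be solved in time $2^{o(m+n)}$ times a polynomial in the input length.*

*(iii) If $\Gamma$ is not easy and contains a nonvoid inexact type of length at least 2, then (ii) holds even when $b^I$ is also required to be exact.*

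*Proof.* **0)** Multiplying all equations by $-1$ turns an instance for $\Gamma$ into an equivalent instance for $-\Gamma$. This exchanges (S+) with (S−) and upper-tight with lower-tight types, and it preserves each of (A), (B), (C1)–(C4). We may therefore *negate* $\Gamma$ whenever convenient.

Parts 1) and 2) prove (i). Parts 3) and 4) reduce hardness to the construction of one relation. Parts 5)–8) construct it, and part 9) proves (iii).

**1) The dual criterion.** Call $y\in\mathbb R^m$ *admissible* if it satisfies every column of $A^I$, and put

$$\beta(y)=\min_{b\in b^I}b^Ty=\underline b^Ty^+-\overline b^Ty^-. \tag{2.2}$$

The columns vary independently, so $y$ is admissible exactly when $A^Ty\ge0$ for some $A\in A^I$. By the Farkas lemma, some problem (1.1), (1.2) is infeasible if and only if there is an admissible $y$ with $\beta(y)<0$. We call such a $y$ a *witness*. A void type is satisfied by every vector, so we disregard void types and columns whenever witnesses are concerned.

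If there is no witness, the answer is negative exactly when some problem is unbounded, that is, when $Ad=0$, $d\ge0$, $c^Td<0$ is solvable for some data (1.2). This is equivalent to solvability of
$$\underline Ad\le0\le\overline Ad,\qquad d\ge0,\qquad \underline c^Td\le-1,$$
which takes one linear program, and hence polynomial time [8].

On a fixed orthant the functions (2.1) and (2.2) are linear. Thus one linear program decides whether a given orthant contains a witness. It follows that the problem belongs to coNP.

**2) The easy cases.** We show that two linear programs decide whether a witness exists.

Suppose that $y$ satisfies a type with (S+). Then so does $y^+$. This is clear unless $y_i>0$ for a negative entry $i$. In that case all $\psi_j$ with $j\neq i$ are nondecreasing, so $\varphi_\gamma(y^+)\ge\varphi_\gamma(y)$. Likewise, if $y$ satisfies a type with (S−), then so does $-y^-$.

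*Case (A).* We have $\beta(y)=\beta(y^+)+\beta(-y^-)$. Hence, if $y$ is a witness, so is $y^+$ or $-y^-$, and only two orthants need to be tested.

*Case (B).* After negation we may assume that $\Gamma$ itself has the stated form. Put $s=y^-$ and $a=y^-+\rho y^+$, so that $0\le s\le a$. A column of length 2 gives an inequality $s_v\le s_w$ or $s_v\le a_w$. A column of length 1 gives $s_v\le0$ or $a_v\le s_v$. Moreover,
$$\beta(y)=\underline b^T(a-s)/\rho-\overline b^Ts.$$
So a witness gives a solution $(s,a)$ of these linear inequalities at which this linear function is negative.

Conversely, take such a solution. For $\tau>0$, the 0–1 vector marking the coordinates of $(s,a)$ that exceed $\tau$ satisfies the same inequalities. The integral of these vectors over $\tau$ is $(s,a)$, so one of them has negative value. Its pairs $(s_v,a_v)=(0,0),(0,1),(1,1)$ correspond to $y_v=0,\ 1/\rho,\ -1$, and this $y$ is a witness. Thus one linear program suffices.

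*Case (C).* Both $e$ and $-e$ are admissible. One of them is a witness unless $b^I$ consists of a single vector $b$ with $e^Tb=0$, which we now assume. Define three convex cones:

- $K_0$ is generated by the exact columns;
- $K_+$ is generated by the upper bounds of the upper-tight columns;
- $K_-$ is generated by the lower bounds of the lower-tight columns.

If $b\in K_0$, there is clearly no witness.

If there is no witness, then $b\in K_+\cap K_-$. Indeed, let $a^Tw\ge0$ for all $a\in K_+$. Then $e+\varepsilon w$ is admissible for small $\varepsilon>0$, so $b^Tw\ge0$. The Farkas lemma gives $b\in K_+$. For $K_-$ use $-e+\varepsilon w$.

Under (C2), the condition $b\in K_+\cap K_-$ is also sufficient. For an admissible $y$, the vector $y^+$ satisfies the upper-tight columns, so $b^Ty^+\ge0$. Similarly $b^T(-y^-)\ge0$, and hence $b^Ty\ge0$.

In the other three cases we show that the absence of a witness implies $b\in K_0$. Then $b\in K_0$ is the required test.

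- Under (C1), one of $K_+$, $K_-$ equals $K_0$.
- Under (C3), the vector with coordinate $v$ equal to $t$ and all others equal to $s$ is admissible. Hence $(t-s)b_v\ge0$ for each $v$, and $e^Tb=0$ gives $b=0$.
- Under (C4), the exact columns impose inequalities of the form $w_v\ge w_{v'}$. Let $w$ satisfy them, and let $\chi_\tau$ be the indicator vector of $\{v;\ w_v>\tau\}$. Then $se+(t-s)\chi_\tau$ is admissible, so $b^T\chi_\tau\ge0$. Integration over $\tau\ge\min_v w_v$ gives $b^Tw\ge0$. Hence $b\in K_0$.

This proves (i).

**3) Definable relations.** A *gadget* is a $\Gamma$-matrix with a rational interval right-hand side that has no witness, together with a list of distinct rows. It *defines* the relation obtained by projecting
$$\{y;\ y\text{ admissible},\ \beta(y)=0\}$$
onto these rows. A definable relation contains $0$ and is closed under positive scaling. All gadgets below depend only on $\Gamma$.

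The relation $\varphi_\gamma\ge0$ is definable for each $\gamma\in\Gamma$, with $b=0$. Projections of definable relations are definable. So are conjunctions of definable relations, each applied to a list of distinct variables. To see this, identify the corresponding rows of the gadgets and add their right-hand sides. The functions $\beta$ then add up, and each is nonnegative on admissible vectors.

Let a gadget define $R$. Let $g$ be a continuous, positively homogeneous, piecewise linear function of the listed coordinates, with $g\le0$ on $R$. Then there is a positive integer $C$ such that

$$g(y)\le C\beta(y)\quad\text{for all admissible }y. \tag{2.3}$$

Indeed, the admissible set is a finite union of polyhedral cones on which both $g$ and $\beta$ are linear. At each of their finitely many generators, either $\beta>0$, or $\beta=0$ and $g\le0$. So a large $C$ works at all generators, and hence everywhere.

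This gives one more rule. Let $h$ be a function of the form (2.2) with rational coefficients, and let $h\ge0$ on a definable relation $R$. Then $R\cap\{h=0\}$ is definable. For the proof, apply (2.3) to $g=-h$ and replace $\beta$ by $h+(C+1)\beta$. On admissible vectors the new function is at least $\beta$, and it vanishes exactly when $\beta=h=0$. We call this operation *tightening by $h$*.

From now on $p,q,t,w,x,y,z$ also denote single coordinates.

**4) The reduction.** Call $Q\subseteq\mathbb R^4$ a *conflict relation* if

- every $(p,q,y,z)\in Q$ has $\min(y,z)=p$ and $\max(y,z)\le q$, and
- for some $p_0<q_0$ it contains $(p_0,q_0,y,z)$ for $(y,z)=(p_0,p_0)$, $(p_0,q_0)$ and $(q_0,p_0)$.

We prove that (ii) holds if some conflict relation is definable.

Let $(V,E)$ be a nonempty graph without isolated vertices, and let $r$ be an integer with $0\le r\le|V|$. It is NP-complete to decide whether the graph has an independent set of more than $r$ vertices. Under the Exponential Time Hypothesis this cannot be decided in time $2^{o(|V|+|E|)}$ [6].

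Let $C$ be the constant in (2.3) for the gadget of $Q$ and
$$g=\max\{|\min(y,z)-p|,\ \max(y,z)-q\}.$$
Take rows $p$, $q$ and $y_v$ for $v\in V$. For each edge $vw$ attach a copy of the gadget to $(p,q,y_v,y_w)$, and let $\beta_{vw}$ be its function (2.2). Choose the right-hand side so that

$$\beta=r(q-p)-\sum_{v\in V}(y_v-p)+3C|V|\sum_{vw\in E}\beta_{vw}. \tag{2.4}$$

Suppose that $I$ is independent and $|I|>r$. Put $p=p_0$ and $q=q_0$, and let $y_v=q_0$ on $I$ and $y_v=p_0$ elsewhere. This extends to an admissible vector with all $\beta_{vw}=0$, which is a witness.

Suppose instead that every independent set has at most $r$ vertices. Take any admissible vector and put $\eta=C\sum\beta_{vw}\ge0$. By (2.3), $g\le\eta$ on every edge. Therefore $I=\{v;\ y_v>p+\eta\}$ is independent, $y_v\le q+\eta$ for all $v$, and $q-p+2\eta\ge0$. Hence
$$\sum_v(y_v-p)\le|I|(q-p)+|V|\eta\le r(q-p+2\eta)+|V|\eta\le r(q-p)+3|V|\eta .$$
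So (2.4) is nonnegative, and there is no witness.

For $c=e$ every feasible problem (1.1) has an optimal solution. Thus the answer to our instance is negative exactly when the graph has an independent set of more than $r$ vertices. Repeating columns ensures $m\le n$. We have $m+n=O(|V|+|E|)$, and all numerators and denominators are polynomially bounded. This gives (ii).

**5) The unbalanced case.** Assume that $\Gamma$ is not easy and contains an unbalanced type.

We first define the relation $\{0\}$. By symmetry we may assume that some type $\gamma$, of length $k$, has $e^Tl>0$ and $l_1>0$. Then $\varphi_\gamma$ is negative at $-e$ and at $(-1,0,\dots,0)$. By continuity there are $\alpha,\delta\in(0,1)$ such that it is negative on
$$[-1,-\alpha]^k\quad\text{and on}\quad\{-1\}\times[-\delta,\delta]^{k-1}.$$
Take $N$ rows and one column for each placement of $\gamma$ in distinct rows. Let $y$ be admissible with least coordinate $-1$. Each interval $[-\alpha^i,-\alpha^{i+1}]$, $i\ge0$, contains fewer than $k$ coordinates. So the negative coordinates have total absolute value at most $S=k/(1-\alpha)$, and at most $S/\delta$ of them lie below $-\delta$. Fewer than $k$ coordinates lie in $[-\delta,\delta]$. Consequently
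$$e^Ty\ge\delta(N-k-S/\delta)-S,$$
which is positive for large $N$. Then $e^Ty>0$ for every admissible $y\ne0$, and the right-hand side $b=e$ defines $\{0\}$.

By setting variables to zero, we can now define $\sum_{i\in J}\psi_i(y_i)\ge0$ for any subset $J$ of the entries of any type.

Since (A) fails, we may assume after negation that some type has $l_1>0$ and $u_2>0$. In the rest of this part the indices 1 and 2 refer to this type. Put $\rho=u_2/l_1$. The inequality $\psi_1(y)\ge0$ defines $y\ge0$. For $y\ge0$, the inequality $\psi_1(x)+\psi_2(y)\ge0$ says that $x^-\le\rho y$. Tightening by $x+\rho y$ and by $\rho y-x^-$, respectively, defines

$$\{(x,y);\ x=-\rho y,\ y\ge0\}\qquad\text{and}\qquad\{(x,y);\ x^-=\rho y\}. \tag{2.5}$$

The first relation yields $x\le0$, and also equality of two nonpositive variables. Combined with $x^-\le\rho q$, it yields $0\le y\le q$. It therefore suffices to define
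$$X=\{(y,z);\ y\ge0,\ z\ge0,\ yz=0\},$$
because the conditions $p=0$, $(y,z)\in X$, $y\le q$, $z\le q$ form a conflict relation.

Suppose that $X$ is not definable. We shall derive (B), which is a contradiction. By the second relation in (2.5) we have:

$(*)$ If a definable binary relation contains $(-1,K)$ and $(K,-1)$ for some $K>0$, then it contains a point with both coordinates negative.

Otherwise its image under $(x,x')\mapsto(x^-/\rho,\ x'^-/\rho)$ would be $X$.

a) *No type of length at least 2 has a negative entry.* Suppose that entry $i$ is negative, and let $j\ne i$. Then $u_j>0$ or $l_j<0$. Accordingly, substitute $y$ or $-\rho y$, with $y\ge0$, for the $j$th variable. The inequality $\psi_i+\psi_j\ge0$ becomes $x^+\le\nu y$ for some $\nu>0$. Tightening by $\nu y-x^+$ defines $x^+=\nu y$. Together with $x^-=\rho z$ this defines $X$.

b) By a), each type of length at least 2 has a positive entry. *If entry $i$ is positive, then $l_j<0$ for all $j\ne i$.* Otherwise $l_j\ge0$ and $u_j>0$, and the relation $\psi_i(x)+\psi_j(x')\ge0$ contradicts $(*)$.

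c) *If $\lambda>0$ and $\{x^-\le\lambda x'^-,\ x\le0,\ x'\le0\}$ is definable, then $\lambda=1$.* Tightening by $x-\lambda x'$ defines multiplication by $\lambda$ on the nonpositive half-line. If $\lambda\ne1$, inversion and composition define multiplication by some $\Lambda>|l_2|/l_1$. Using (2.5), we can then define $\psi_1(-\Lambda x^-)+\psi_2(x')\ge0$ for unrestricted $x,x'$. Since $l_2<0$ by b), this reads
$$\Lambda l_1x^-\le u_2x'^++|l_2|x'^-.$$
The intersection of this relation with its transpose contradicts $(*)$.

Now take any type of length at least 2, a positive entry $i$, and $j\ne i$. Apply c) to $\psi_i(x)+\psi_j(x')\ge0$ with $x,x'\le0$. This gives $l_j=-l_i$. By a), $u_j\ge0$. If $u_j>0$, apply c) to $\psi_i(x)+\psi_j(-x'/\rho)\ge0$, which gives $u_j=\rho l_i$. Finally, if there were two entries besides $i$, giving them equal nonpositive variables would produce $\lambda=2$ in c). So the length is 2, and (B) holds. This contradiction shows that a conflict relation is definable.

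**6) The balanced case: equality and order.** In parts 6)–8), all types are balanced and (C1)–(C4) fail. Every nonvoid balanced type has length at least 2. Since (C1) fails, there are an inexact upper-tight type and an inexact lower-tight type.

Let $k$ be the largest length of a type. Take $2k$ rows, one column for each placement of each type, and $b=0$. Constant vectors are admissible. We claim that no other vector is.

Let $y$ be admissible, and suppose that at least $k$ of its coordinates are nonnegative. A nonvoid upper-tight type has $u\ne0$ and $e^Tu=0$, so $u$ is not constant. On a tuple of nonnegative coordinates, its function (2.1) is the linear form with coefficients $u$. The values of this form over all permutations of the tuple are nonnegative and sum to zero, so they all vanish. Exchanging two positions with $u_i\ne u_j$ shows that any two nonnegative coordinates are equal. If instead at least $k$ coordinates are nonpositive, the same argument applies with a lower-tight type.

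In either case, $k$ coordinates share a value $s$. A further coordinate $t\ne s$ would give (C3). This proves the claim, so equality is definable.

We may therefore *merge* a group of entries of a type by giving them a common variable. This replaces them by their interval sum. Merging preserves $e^Tl$ and $e^Tu$, and so it preserves both exactness and inexactness.

Merge a type into two nonempty groups. The pairs $(x,y)$ violating the resulting type form a convex set that misses the line $x=y$, so they lie on one side of it. We may thus order the groups so that all pairs with $x\ge y$ satisfy the type. We call the result an *oriented merger*.

If a type is violated by a vector taking just two values $x<y$, then $(x,y)$ violates one of its oriented mergers. Since (C3) fails, every pair $x<y$ violates some oriented merger. The conjunction of all oriented mergers therefore defines $x\ge y$.

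**7) The balanced case: two auxiliary relations.** For rational $\theta,\omega<1$ put
$$F_\theta=\{(x,y);\ y\le\max(x,\theta x)\},\qquad G_\omega=\{(x,y);\ x\ge\min(y,\omega y)\}.$$
We have $(x,y)\in F_\theta$ if and only if $(-y,-x)\in G_\theta$. Hence negating $\Gamma$ exchanges definability of $F_\theta$ and of $G_\theta$. We shall show that, possibly after negation, some $F_\theta$ and $G_\omega$ are definable with

$$\theta<0,\qquad\theta\omega<1. \tag{2.6}$$

Consider an inexact type of length 2 with $u_1=-u_2>0$. Then $l_1+l_2<0$, and $\psi_2$ is a decreasing bijection. Solving $\psi_1(x)+\psi_2(y)\ge0$ for $y$ gives $F_\theta$, where

$$\theta=l_1/|l_2|\in[0,1)\ \text{ if }l_1\ge0,\qquad\theta=l_1/u_1<0\ \text{ if }l_1<0. \tag{2.7}$$

An inexact upper-tight type can be merged into this form, by taking an entry with $u_i>0$ as the first group. So some $F_\theta$ is definable, and by symmetry so is some $G_\omega$.

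a) *We can achieve $\theta\omega<1$.* Since (C4) fails, there are two possibilities.

First, there may be an exact type of length at least 3. Its entries sum to zero, and two of them have the same sign. Merge it into three groups: one of these two entries, the remaining entries of that sign, and the entries of the opposite sign. Tightening by the resulting linear form defines
$$x=\lambda w+(1-\lambda)y$$
for some $\lambda\in(0,1)$. Adding $(w,y)\in G_\omega$ and eliminating $w$ gives $G_{\omega'}$ with $1-\omega'=\lambda(1-\omega)$. By repetition we reach $\omega\in[0,1)$, and then $\theta\omega<1$.

Otherwise every pair $x<y$ violates an inexact oriented merger. A violated merger is nonvoid. It is satisfied by $(1,0)$ and $(0,-1)$, so $u_1\ge0\ge l_2$. Hence $u_2<0$ or $l_1>0$. In fact it belongs to one of the classes
$$\text{(I)}\ \ u_2<0,\ l_1+l_2<0;\qquad\qquad\text{(II)}\ \ l_1>0,\ u_1+u_2>0.$$
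Indeed, if $u_2<0$ and $l_1+l_2=0$, then $l_1>0$, and inexactness gives $u_1+u_2>0$. The other case is symmetric.

A merger of class (I) defines a relation $y\le f(x)$, where $f$ is positively homogeneous, $f(1)\ge1$ and $f(-1)>-1$. Its intersection with $F_\theta$ is $F_{\theta'}$, with $\theta'=\max(\theta,-f(-1))<1$. Symmetrically, a merger of class (II) intersects $G_\omega$ in some $G_{\omega'}$. After all these intersections we have definable relations with
$$F_\theta\cap G_\omega=\{(x,y);\ x\ge y\}.$$
If $\theta\omega\ge1$, the point $(-1,-\theta)$ would belong to the left side but not to the right. Hence $\theta\omega<1$.

b) *We can also achieve $\theta<0$.* If $\theta<0$ we are done, and if $\omega<0$ we negate $\Gamma$. So let $\theta,\omega\in[0,1)$. Since (C2) fails, we may assume after negation that some upper-tight type has $u_i<0$ and $l_j<0$ with $i\ne j$. As $\omega\ge0$, it suffices to define any $F_{\theta'}$ with $\theta'<0$.

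Suppose that some group of entries of this type merges into an interval with zero in its interior. Merging the remaining entries into a second group then gives such an $F_{\theta'}$, by (2.7).

If there is no such group, then $u_j\le0$. The entries other than $i,j$ merge into an interval $[l_0,u_0]$ with $u_0=-u_i-u_j>0$, and hence $l_0\ge0$. So the corresponding function $\psi_0$ is nondecreasing. Since $\theta\ge0$, the $r$-fold composition of $F_\theta$ is $F_{\theta^r}$. Choose $r\ge1$ with $l_0\theta^r+l_j<0$, and eliminate $w$ from
$$w\le\max(x,\theta^rx),\qquad\psi_0(w)+\psi_j(x)+\psi_i(y)\ge0.$$
It is best to take $w$ as large as possible. For $x\ge0$ the result is $y\le x$. For $x<0$ it is $y\le\theta'x$, where $\theta'=(l_0\theta^r+l_j)/|u_i|<0$. This establishes (2.6).

**8) The balanced case: a conflict relation.** By (2.6) we have $1/\theta<\omega<1$. Put $f(x)=\max(x,\theta x)\ge0$ and $\lambda=(\omega-1/\theta)/(1-\omega)>0$. Consider the definable relation
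$$p\le q\le t,\qquad t\le f(p),\qquad q\ge\min(t,\omega t)$$
and the linear function $h=(q-p)-\lambda(t-q)$. There are three cases.

- If $t\le0$, then $q=t$ and $h=q-p\ge0$.
- If $t>0$ and $p\ge0$, then $p=q=t$ and $h=0$.
- If $t>0>p$, then $p\le t/\theta$ and $q\ge\omega t$. Hence $h\ge0$, with equality exactly when both bounds are attained.

Tightening by $h$ therefore defines the set of triples with

$$p=q=t\qquad\text{or}\qquad(p,q,t)=t\,(1/\theta,\ \omega,\ 1),\quad t>0. \tag{2.8}$$

Add the definable conditions
$$p\le y\le q,\qquad p\le z\le q,\qquad y\le x\le t,\qquad t\le f(x),\qquad x\le f(z),$$
and let $Q$ be the projection onto $(p,q,y,z)$.

In the first case of (2.8) we have $y=z=p$. In the second, scale so that $t=1$. On $[p,1]$ the inequality $f\ge1$ holds only at the endpoints, so $x\in\{p,1\}$. If $x=p$, then $y=p$. If $x=1$, then $f(z)\ge1$ and $z\le q<1$, so $z=p$. Thus $\min(y,z)=p$ throughout $Q$.

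For $(p,q,t)=(1/\theta,\omega,1)$, the pairs $(y,z)=(p,p)$ and $(p,q)$ are realized with $x=p$, and $(q,p)$ is realized with $x=1$. So $Q$ is a conflict relation. Together with parts 1), 4) and 5), this proves (ii).

**9) Exact right-hand sides.** An inexact right-hand side arises only from tightening by a nonlinear function. This occurred only in part 5). There $\{0\}$ was defined with an exact right-hand side, and each nonlinear function had the form
$$h=\ell-\kappa|x|,\qquad\ell\text{ linear},\quad\kappa>0.$$

Take a nonvoid inexact type of length at least 2. It has a positive or negative entry $i$ and an inexact entry $j\ne i$. Indeed, if some entry contains zero, it is inexact and can serve as $j$. If none does, any inexact entry can.

Suppose that entry $i$ is positive; otherwise replace $w$ by $-w$ below. The relation $\psi_i(w)+\psi_j(x)\ge0$ is definable with an exact right-hand side. It says that
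$$w\ge H(x):=\psi_i^{-1}(-\psi_j(x)).$$
Since $\psi_i^{-1}(s)\le s/l_i$, we have $H(1)+H(-1)\le(l_j-u_j)/l_i<0$. By positive homogeneity, $H(x)=\sigma x-\sigma'|x|$ with rational $\sigma$ and $\sigma'>0$.

Instead of tightening by $h$, add a new variable $w\ge H(x)$ and tighten by the linear function
$$\ell+\kappa(w-\sigma x)/\sigma'.$$
This function is at least $h$, with equality for $w=H(x)$. Eliminating $w$ therefore gives the same relation as before. All gadgets, and hence the instance (2.4), now have exact right-hand sides. This proves (iii). ∎

## 3 Concluding remarks

The two hard cases named in the Introduction are
$$\Gamma=\{(1,1)\}\qquad\text{and}\qquad\Gamma=\{([1-\varepsilon,1+\varepsilon],[1-\varepsilon,1+\varepsilon])\}.$$
Both are unbalanced and fail (A) and (B). The first sharpens the result of [3] to 0–1 matrices with two ones per column, whereas one nonzero entry per column is easy by (A). The second strengthens a remark of Rohn [11], who made the *absolute* widths of the intervals small by rescaling the equations. Here the *relative* widths, which rescaling does not change, are as small as we please.

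The classification is particularly short when no entry of a type contains zero. Then (B) implies (A), and (A) says that each column has at most one positive and one negative entry, as in a network with gains. If such a finite $\Gamma$ has an unbalanced type, networks with gains are thus the only polynomial case, unless P = NP. For a finite set of exact types there is just one further polynomial case, in which every column sums to zero.

In general none of the six conditions can be omitted. Put $U=([-1,1],-1)$ and $W=([\tfrac12,1],[\tfrac12,1],-2)$. Direct checking shows that each set below satisfies only the condition beside it.

| Condition | Set of types |
|---|---|
| (A) | $(1),\ (1,-2)$ |
| (B) | $(1),\ (1,[-1,1])$ |
| (C1) | $(2,-1,-1)$ |
| (C2) | $W,\ -W$ |
| (C3) | $U,\ -U,\ ([1,10],[1,10],[-10,-1])$ |
| (C4) | $U,\ -U,\ (1,-1)$ |

Theorem 1 also classifies the problem with exact $b$. If $\Gamma$ has no nonvoid inexact type of length at least 2, admissibility is a system of linear inequalities, and one linear program decides whether there is a witness. In all other cases (i) or (iii) applies.

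Finally, Rohn's criterion [10] takes time $2^m$ times a polynomial. By (ii), under the Exponential Time Hypothesis the exponent cannot be reduced to $o(m)$ for any finite $\Gamma$ that is not easy.
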